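# The cluster problem in nonconvex bilevel programming: third-order enclosures give logarithmic trees for generic inequality-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Finite ε-convergence results for bilevel programs with a nonconvex inner problem do not say how the search tree grows as ε tends to zero. We determine the order of enclosure needed for logarithmic growth. We consider problems on boxes, in any dimension, with inequality constraints at both levels and a known derivative bound. No convexity or constraint qualification is assumed. On an open and dense set of $C^3$ problems, a single-tree algorithm with third-order enclosures stops after $O(\log(1/\varepsilon))$ nodes. It either proves infeasibility or brackets the exact optimal value within ε. With $C^4$ data and fourth-order enclosures, $O(\log\log(1/\varepsilon))$ evaluations suffice. In contrast, on an open set of problems with $n$ outer variables, every deterministic method that uses only values, gradients and a strict bound on the second derivatives needs $\Omega(\varepsilon^{-n/2})$ evaluations. The bounds count nodes and evaluations, not the work spent on subproblems, and their constants depend on the problem.

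**Keywords** Bilevel programming · Nonconvex inner problem · Branch and bound · Cluster problem · Convergence order

## 1 Introduction

In a bilevel program, a leader chooses $x$ and a follower responds with a global minimizer $y$ of a second problem. We study the optimistic formulation

$$
F^*=\inf_{x,y}\{F(x,y): G(x,y)\le 0,\ x\in X,\ y\in S(x)\},\qquad S(x)=\arg\min_{v\in Y}\{f(x,v): g(x,v)\le 0\},\tag{1}
$$

where $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are boxes. All functions are smooth and may be nonconvex. The inner optimal value is denoted by $w(x)$.

Deterministic methods for (1) either discretize the inner problem [6,15] or partition $X\times Y$. The second approach is that of Branch-and-Sandwich, due to Kleniati and Adjiman [13,14] and developed further in [17], which explores both levels in one tree. The analysis in [14] concerns finite ε-convergence and leaves two questions open.

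The first is the size of the tree. Two of the test problems in [14] converged slowly and were run with outer tolerance $10^{-1}$ instead of $10^{-3}$. In single-level optimization, the accumulation of nodes around a solution is called the cluster problem. At a nondegenerate minimizer, second-order bounds keep the number of nodes of each size bounded, so the tree has $O(\log(1/\varepsilon))$ nodes [8,12,20]. We know of no corresponding result for (1).

The second is the meaning of the output. The methods above accept responses that are only ε-optimal for the follower, so the incumbent value need not be an upper bound on $F^*$. Beck et al. [2] show that very small inner tolerances can cause arbitrarily large outer errors. Bolte et al. [5] show that smooth bilevel programs can encode general lower semicontinuous minimization.

We answer both questions for generic problems. Our algorithm returns an interval of length ε that contains $F^*$. It also returns a leader's decision for which *every exact* response of the follower is feasible and within ε of optimal. An enclosure has order $r$ if its error on a box of width $h$ is $O(h^r)$. Table 1 shows that the critical order for bilevel programs is three, one more than for single-level programs.

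**Table 1** Evaluations needed for an ε-certificate (Definition 3), given a bound $L$ on the derivatives of order $r$

| Order | Evaluations | Scope | Result |
|---|---|---|---|
| 2 | $\Omega(\varepsilon^{-n/2})$ | Every deterministic method, an open set of problems, any strict bound $L$ | Theorem 5 |
| 3 | $O(\log(1/\varepsilon))$ | Algorithm 1, an open dense set $\mathcal U\subset C^3$ | Theorem 4 |
| 3 | $\Omega(\log(1/\varepsilon))$ | Every deterministic method, an open set of problems, large $L$ | Theorem 5 |
| 4 | $O(\log\log(1/\varepsilon))$ | Algorithm 1, $\mathcal U\cap C^4$ | Theorem 4 |

The set $\mathcal U$ contains almost every polynomial problem of degree at most $N$, for each $N\ge 4n+3$. We do not assume that the follower's response is unique, that $w$ is continuous or that $F^*$ is attained. Equality constraints, which [14] allows, are not covered, because a pair of opposite inequalities is not generic. We also show that the constant inner upper bounds of [13,14] force $\Omega(\varepsilon^{-(n-1)/2})$ nodes on an open set of problems with $n\ge2$, even if the node subproblems are solved exactly.

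Several ingredients come from earlier work:

- The point version of our algorithm follows ideas of Piyavskii [18] and of Blankenship and Falk [3]. The closest rate result known to us is the local quadratic convergence of a discretization method for semi-infinite programs under the Reduction Ansatz [19].
- The closed relaxation in Definition 4 [9] and the restriction of constraints to obtain feasible points [16] come from generalized semi-infinite programming.
- Generic regularity of solutions was established for generalized semi-infinite programs in [10] and for bilevel programs with $n=1$ in [11]. We need a quantitative statement for all $n$, and prove it by semialgebraic arguments in the spirit of [7].
- The evaluation lower bounds use the standard device of hiding a bump between evaluation points; see, e.g., [1].

Section 2 contains the definitions and the algorithm. Section 3 proves the upper bounds, using a sensitivity theorem whose proof is deferred to Sect. 4. Section 5 gives the lower bounds, and Sect. 6 concludes.

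## 2 Notation

### 2.1 Assumptions

After scaling, $X=[0,1]^n$ and $Y=[0,1]^m$ with $n,m\ge1$. We write $Z=X\times Y$ and $z=(x,y)$, and use $v$ for a second point of $Y$. A problem is a tuple $\varphi=(F,G,f,g)$. The numbers of constraints are fixed and may be zero. The components of another tuple $\theta$ are written $\theta_F,\theta_G,\theta_f,\theta_g$.

The space of $r$ times continuously differentiable tuples on $Z$ is $C^r$. The Euclidean norm is $|\cdot|$, and $\|D^i\varphi(z)\|$ is the largest operator norm of the $i$th derivative of a component.

**Assumption 1** We have $\varphi\in C^r$, and a number $L>0$ with $\|D^r\varphi\|\le L$ on $Z$ is known.

### 2.2 Definitions and nomenclature

**Definition 1** (*Evaluation of order $r$*) An evaluation at $a\in Z$ returns the Taylor polynomial $T_a$ of $\varphi$ at $a$ of degree $r-1$. It satisfies

$$\|D^i(\varphi-T_a)(z)\|\le L|z-a|^{r-i},\qquad 0\le i<r.\tag{2}$$

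For a finite set $A$ of evaluated points, put $u(z)=\operatorname{dist}(z,A)$ and define, componentwise,

$$\varphi^+(z)=\min_{a\in A}\{T_a(z)+L|z-a|^r\},\qquad \varphi^-(z)=\max_{a\in A}\{T_a(z)-L|z-a|^r\}.$$

These enclosures satisfy

$$\varphi-2Lu^r\le\varphi^-\le\varphi\le\varphi^+\le\varphi+2Lu^r.\tag{3}$$

**Definition 2** (*ε-optimal solution* [14,15]) A point $\bar z=(\bar x,\bar y)\in Z$ is ε-feasible if $G(\bar z)\le0$, $g(\bar z)\le0$ and $f(\bar z)\le w(\bar x)+\varepsilon$. It is ε-optimal if also $F(\bar z)\le F^*+\varepsilon$.

**Definition 3** (*ε-certificate*) An ε-certificate consists of a number $F^{\rm LB}\le F^*$ and an ε-optimal point $\bar z$ such that every $v\in S(\bar x)$ satisfies

$$|v-\bar y|\le\varepsilon,\qquad G(\bar x,v)\le0,\qquad F(\bar x,v)\le F^{\rm LB}+\varepsilon.$$

Since $\bar y$ is inner feasible, $S(\bar x)$ is nonempty. Hence $F^{\rm LB}\le F^*\le F^{\rm LB}+\varepsilon$.

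**Definition 4** (*Gap function*) Let

$$\Psi_\varphi(z,v)=\max\{f(x,v)-f(z),\ g(x,v)\},$$

where the maximum includes all components of $g$, and let

$$M(\varphi)=\{z\in Z: G(z)\le0,\ g(z)\le0,\ \Psi_\varphi(z,v)\ge0\ \ \forall v\in Y\},\qquad V(\varphi)=\min_{M(\varphi)}F .$$

The set $M(\varphi)$ is compact and contains every feasible point of (1), so $V(\varphi)\le F^*$. The minimum over the empty set is $+\infty$.

### 2.3 Algorithm

The variables of the lower bounding problem are a point $z$ and a tuple $P$ of polynomials of degree at most $r-1$. The tuple represents a possible outcome of an evaluation at $z$. Define

$$\varphi^P(v)=\min\{\varphi^+(x,v),\ P(x,v)+L|v-y|^r\},\qquad \Psi^P(v)=\max\{f^P(v)-P_f(z),\ g^P(v)\},$$

where the minimum is componentwise. The problem is

$$
\begin{aligned}
F^{\rm LB}=\min_{z\in Z,\,P}\ &P_F(z)\\
\text{s.t. }\ &\|D^i(P-T_a)(z)\|\le L|z-a|^{r-i}\quad(a\in A,\ 0\le i<r),\\
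&P_G(z)\le0,\quad P_g(z)\le0,\quad \Psi^P(v)\ge0\quad(v\in Y).
\end{aligned}\tag{LB}
$$

Its feasible set is compact. The tuple $P$ couples the errors at $y$ and at nearby responses $v$. It takes the place of the inner KKT conditions in [13,14] and needs no constraint qualification.

A point $\bar z\in Z$ *passes the upper bounding test* if $g^+(\bar z)\le0$ and every $v$ in

$$S^+(\bar z)=\{v\in Y: f^-(\bar x,v)\le f^+(\bar z),\ g^-(\bar x,v)\le0\}$$

satisfies

$$|v-\bar y|\le\varepsilon,\quad f^+(\bar z)-f^-(\bar x,v)\le\varepsilon,\quad G^+(\bar x,v)\le0,\quad F^+(\bar x,v)\le F^{\rm LB}+\varepsilon.\tag{UB}$$

Given a solution $(z,P)$ of (LB), call $v\in Y$ *critical* if

$$\Psi_{\varphi^+}(z,v)\le10L\,u(x,v)^r.$$

The critical points form a compact set. It contains $y$, because $g^+(z)\le P_g(z)+2Lu(z)^r$.

**Algorithm 1**

- **Step 0:** Let $Z$ be the root node. Evaluate at its center and let $A$ consist of this point.
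- **Step 1:** If (LB) is infeasible, stop and report that (1) is infeasible. Otherwise let $(z,P)$ solve (LB).
- **Step 2:** If some $\bar z$ passes the upper bounding test, stop and return $(F^{\rm LB},\bar z)$.
- **Step 3:** Choose a critical $\hat v$ that maximizes $u(x,\cdot)$. Set $\hat z=(x,\hat v)$ and $h=u(\hat z)$.
- **Step 4:** In the *bisection version*, split a leaf containing $\hat z$ into $2^{n+m}$ equal cubes and evaluate at their centers. In the *point version*, evaluate at $\hat z$. Add the new points to $A$ and go to Step 1.

Steps 1–3 are semialgebraic problems in the recorded Taylor coefficients. They can be solved by quantifier elimination [4] without further access to $\varphi$. We do not bound their cost.

**Lemma 1** *Under Assumption 1, $F^{\rm LB}\le V(\varphi)$ at every iteration. If Algorithm 1 stops, it either correctly reports infeasibility or returns an ε-certificate.*

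*Proof* If $z\in M(\varphi)$, then $(z,T_z)$ is feasible in (LB) by (2) and (3), and its objective value is $F(z)$. This proves the first claim and justifies Step 1. If $\bar z$ passes the test, then $\bar y$ is inner feasible, and $S^+(\bar z)$ contains both $\bar y$ and $S(\bar x)$. Thus (UB) gives all conditions of Definitions 2 and 3. □

## 3 Proof of the convergence rates

We regard each solution of (LB) as a nearly optimal point of a nearby *polynomial* problem. This reduces the analysis to sensitivity in a finite-dimensional space.

Fix $N\ge4n+3$, and let $\Theta$ be the space of tuples of polynomials of degree at most $N$, with the Euclidean norm on coefficients. For a polynomial $p$ on $\mathbb R^m$, let $[p]$ be the tuple whose outer components vanish and whose inner components all equal $p$. Thus $\theta+[p]$ adds $p$ to the inner objective and to every inner constraint. If $p(y)=0$, then

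$$\Psi_{\theta+[p]}(z,v)=\Psi_\theta(z,v)+p(v).\tag{4}$$

The next theorem is proved in Sect. 4.

**Theorem 1** *There is an open set $\mathcal O\subset\Theta$, with complement of measure zero, with the following property. For each $\theta_0\in\mathcal O$, either $M(\theta_0)=\emptyset$, or there are a closed ball $\mathcal N$ around $\theta_0$ and constants $c_0,C_0>0$ such that the following hold for all $\theta\in\mathcal N$.*

*(i) The value $V(\theta)$ is attained at a unique point $z^*(\theta)=(x^*(\theta),y_0(\theta))$. The zero set $R(\theta)$ of $\Psi_\theta(z^*(\theta),\cdot)$ in $Y$ consists of distinct points $y_0(\theta),\dots,y_k(\theta)$, where $k\le n$ is constant. The maps $V$, $z^*$ and $y_j$ are smooth on a neighborhood of $\mathcal N$.*

*(ii) If $\eta\ge0$, $z\in M(\theta)$ and $\theta_F(z)\le V(\theta)+\eta$, then*

$$|z-z^*(\theta)|^2\le C_0\eta,\qquad \Psi_\theta(z,v)\ge c_0\operatorname{dist}(v,R(\theta))^2-C_0\eta\quad(v\in Y).$$

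*(iii) The derivative of $V$ at $\theta$ in the direction $[q_\theta]$ is zero, where $q_\theta(v)=\prod_{j=0}^k|v-y_j(\theta)|^2$.*

Until Theorem 4, fix $\theta_0\in\mathcal O$ with $M(\theta_0)\neq\emptyset$. The constant $C$, and the constants implied by $\lesssim$, depend only on $\Theta$ and $\theta_0$. The constant $K$ may also depend on $\varphi$ and $L$. Both may change from line to line, but neither depends on ε or on the iteration.

**Lemma 2** *For every small $\kappa>0$ there is an open $C^3$-neighborhood $\mathcal W_\kappa$ of $\theta_0$ in which every $\varphi$ has a decomposition $\varphi=\theta+e$ with*

$$\theta\in\mathcal N,\qquad|\theta-\theta_0|\le\kappa,\qquad \|D^ie\|\le\kappa\ \text{ on } Z\quad(0\le i\le3),$$

*such that $e$ and its derivatives up to order three vanish on $\Sigma=\{x^*(\theta)\}\times R(\theta)$.*

*Proof* Let $J_\theta$ map a tuple to its derivatives of orders $0,\dots,3$ at the points $z_j=(x^*(\theta),y_j(\theta))$. A cubic multiplied by $\prod_{i\ne j}|z-z_i|^4$ realizes arbitrary such derivatives at $z_j$ and zero derivatives at the other points. Its degree is at most $4n+3$. So $J_\theta$ is surjective on $\Theta$ and has a right inverse $J_\theta^\dagger$ that is continuous in $\theta$.

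The continuous map $\theta\mapsto\theta_0+J_\theta^\dagger J_\theta(\varphi-\theta_0)$ sends a closed ball of radius $C\|\varphi-\theta_0\|_{C^3}$ around $\theta_0$ into itself. By Brouwer's theorem it has a fixed point, and there $J_\theta(\varphi-\theta)=0$. □

For such a decomposition, write $z^*,R,y_j,q$ for the objects belonging to $\theta$, and put $d(v)=\operatorname{dist}(v,R)$. Taylor's theorem gives

$$\|D^ie(z')\|\le\kappa\operatorname{dist}(z',\Sigma)^{3-i}\qquad(z'\in Z,\ 0\le i\le 2).\tag{5}$$

For small $\kappa$, Theorem 1(ii) with $\eta=0$ then yields

$$\Psi_\varphi(z^*,v)\ge\tfrac{c_0}2d(v)^2\quad(v\in Y),\qquad\text{with equality on }R.\tag{6}$$

Hence $z^*\in M(\varphi)$. By Lemma 1, (LB) is always feasible and

$$F^{\rm LB}\le F(z^*)=V(\theta).\tag{7}$$

### 3.1 Inner convergence properties

**Lemma 3** *For any $\varphi$ satisfying Assumption 1, the following hold at Step 3:*

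$$\|D^i(P-\varphi)(z)\|\le2Lh^{r-i}\qquad(0\le i<r),\tag{8}$$

$$\Psi_\varphi(z,v)\ge-4Lh^r\quad(v\in Y),\qquad\Psi_\varphi(z,\hat v)\le12Lh^r,\tag{9}$$

$$8L\,u(x,v)^r\le\Psi_\varphi(z,v)+12Lh^r\qquad(v\in Y).\tag{10}$$

*Proof* Since $y$ is critical, $u(z)\le h$. So (8) follows from (2) and the first constraint of (LB).

If $v$ is critical, then $u(x,v)\le h$. By (3) and (8),

$$0\le\Psi^P(v)\le\Psi_\varphi(z,v)+4Lh^r,\qquad \Psi_\varphi(z,v)\le\Psi_{\varphi^+}(z,v)+2Lh^r\le12Lh^r.$$

If $v$ is not critical, then (3) gives

$$\Psi_\varphi(z,v)\ge\Psi_{\varphi^+}(z,v)-2Lu(x,v)^r>8Lu(x,v)^r.$$

The two cases prove (9) and (10). □

The next result shows that refinement takes place only near the finite set $\Sigma$.

**Theorem 2** *There is $\kappa>0$, depending only on $\Theta$ and $\theta_0$, with the following property. If $\varphi\in\mathcal W_\kappa$ satisfies Assumption 1 with $r\in\{3,4\}$, then at Step 3*

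$$|z-z^*|+\operatorname{dist}(\hat z,\Sigma)\le Kh^{(r-1)/2}.$$

*Proof* Since $Z$ is bounded, it suffices to treat small $h$. We use $h$ only through (8)–(10), which remain true when $h$ is increased, so we may also assume $h>0$.

Let $\Delta\ge0$ be the least number such that

$$|z-z^*|\le\Delta,\qquad\Psi_\theta(z,v)\ge\tfrac{c_0}4\big(d(v)^2-\Delta^2\big)\quad(v\in Y).\tag{11}$$

Put

$$t=h+\Delta,\qquad\beta=Lh^{r-2}+\max\{\|D^2e(z')\|: z'\in Z,\ \operatorname{dist}(z',\Sigma)\le2t\}.$$

By (5), $\beta\le Lh+2\kappa t$. Integrating from the nearest point of $\Sigma$ gives

$$\|D^ie(z')\|\lesssim\beta t^{2-i}\qquad(0\le i\le2,\ \operatorname{dist}(z',\Sigma)\le2t).\tag{12}$$

*Part 1: $t$ and $\beta$ are small.* By (7)–(9), the point $z$ satisfies the constraints of $M(\theta_0)$ and the inequality $(\theta_0)_F(z)\le V(\theta_0)$, up to errors $\lesssim\kappa+Lh^r$. By compactness and uniqueness of the minimizer, $|z-z^*(\theta_0)|$ tends to zero with $\kappa+Lh^r$. So does $|z-z^*|$.

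Theorem 1(ii) with $\eta=0$ gives $\Psi_\theta(z,v)\ge c_0d(v)^2-C|z-z^*|$. Hence $\Delta^2\lesssim|z-z^*|$. We can therefore make $t$ and $\beta$ as small as needed, by choosing first $\kappa$ in terms of $\theta_0$ and then $h$ in terms of $\theta_0$ and $L$.

*Part 2: $z$ is feasible for a nearby polynomial problem.* Let $\ell\in\Theta$ be the first-order Taylor polynomial at $y$ of $v\mapsto(P-\theta)(x,v)$. By (8) and (12),

$$(\theta+\ell)(z)=P(z),\qquad\|\ell(y)\|\lesssim\beta t^2,\qquad\|D\ell\|\lesssim\beta t.\tag{13}$$

With $\rho=|v-y|$, we claim that

$$\Psi_{\theta+\ell}(z,v)\ge-C\beta\min\{\rho^2,t\rho\}\qquad(v\in Y).\tag{14}$$

There are three cases.

(a) Let $\rho\le h$. On the segment from $z$ to $(x,v)$, Taylor's theorem and (8) give $\|D^2(P-\varphi)\|\lesssim Lh^{r-2}$. By (12), $\|D^2(P-\theta)\|\lesssim\beta$ there. Therefore
$$P(x,v)+L\rho^r\le(\theta+\ell)(x,v)+C\beta\rho^2.$$
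Now (14) follows from $\Psi^P(v)\ge0$ and the equality in (13).

(b) Let $h<\rho\le t$. On $\{x\}\times Y$, the tuple $\varphi-\theta-\ell$ is the first-order Taylor remainder of $e$ minus the first-order Taylor polynomial of $P-\varphi$, both taken at $y$. By (8) and (12), its size at $z$ and at $(x,v)$ is $\lesssim\beta\rho^2$. By (9), $\Psi_\varphi(z,v)\ge-4\beta\rho^2$. These two facts give (14).

(c) Let $\rho>t$. By (13), $|\Psi_{\theta+\ell}(z,v)-\Psi_\theta(z,v)|\lesssim\beta t\rho$. If $d(v)\ge\Delta$, then $\Psi_\theta(z,v)\ge0$ by (11). Otherwise $z$ and $(x,v)$ both lie within $2t$ of $\Sigma$, and (9) and (12) give $\Psi_\theta(z,v)\ge-C\beta t^2$. Again (14) follows.

Now consider the polynomial

$$\omega(v)=|v-y|^2\Big(t+\prod_{j=1}^k|v-y_j|^2\Big).$$

Since $y$ is close to $y_0$, the product is bounded away from zero on a ball of fixed radius around $y$. Outside that ball, $t\rho^2\gtrsim t\rho$. So $\omega\gtrsim\min\{\rho^2,t\rho\}$ on $Y$. Put

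$$\theta'=\theta+\ell+C_1\beta[\omega],$$

where $C_1$ is large in terms of $\theta_0$. By (4), (13) and (14), $z\in M(\theta')$. By (7), $\theta'_F(z)=P_F(z)\le V(\theta)$.

*Part 3: a bound for $\Delta$ in terms of itself.* The coefficients of $\omega-q$ are $\lesssim t$. Hence $\theta'-\theta$ equals $C_1\beta[q]$ up to an error $\lesssim\beta t$. In particular, $|\theta'-\theta|\lesssim\beta$ and $\theta'\in\mathcal N$.

By Theorem 1(iii), the term $C_1\beta[q]$ has no first-order effect on $V$. Thus

$$\theta'_F(z)\le V(\theta)\le V(\theta')+\eta,\qquad\eta=C(\beta t+\beta^2).$$

Apply Theorem 1(ii) to $\theta'$. Between $\theta$ and $\theta'$, the points $z^*$ and $y_j$ move by $\lesssim\beta$. We obtain

$$|z-z^*|^2\lesssim\eta,\qquad\Psi_{\theta'}(z,v)\ge\tfrac{c_0}2d(v)^2-C\eta.$$

Since $q\lesssim d^2$, we also have $\Psi_\theta(z,v)\ge\Psi_{\theta'}(z,v)-C\beta d(v)^2-C\beta t$. As $\beta$ is small, the minimality of $\Delta$ gives

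$$\Delta^2\lesssim\beta t+\beta^2.\tag{15}$$

*Part 4: conclusion.* Substituting $\beta\le Lh+2\kappa t$ in (15) gives

$$\tfrac12t^2-h^2\le(t-h)^2\le C(\kappa t^2+Lht+L^2h^2).$$

If $C\kappa\le1/4$, this implies $t\le Kh$. If $r=4$, then $e\in C^4$ and $D^3e=0$ on $\Sigma$. In that case $\beta\le Kh^2$, and (15) gives $\Delta^2\le Kh^3$. In both cases $\Delta\le Kh^{(r-1)/2}$.

Finally, (11), (9) and (5) give

$$\tfrac{c_0}4\big(d(\hat v)^2-\Delta^2\big)\le\Psi_\theta(z,\hat v)\le12Lh^r+2\kappa\big(d(\hat v)+\Delta\big)^3.$$

The last term is $\lesssim\kappa(d(\hat v)^2+\Delta^2)$. For small $\kappa$ it follows that $d(\hat v)^2\lesssim\Delta^2+Lh^r$. Since $\operatorname{dist}(\hat z,\Sigma)\le\Delta+d(\hat v)$, the proof is complete. □

### 3.2 Outer convergence properties

**Theorem 3** *In the setting of Theorem 2, there is $\gamma>0$, depending on $\varphi$ and $L$, such that for $0<\varepsilon<1$ every iteration that reaches Step 3 has $h>(\gamma\varepsilon)^r$.*

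*Proof* Suppose that $h\le\delta^r$, where $\delta=\gamma\varepsilon$. We show that, for small $\gamma$, some point passes the test in Step 2.

By Theorem 2, $|z-z^*|\le K\delta^r$. By (6), $\Psi_\varphi(z,y_j)\le K\delta^r$, and then (10) gives $u(x,y_j)\le K\delta$. Consequently,

$$u(z')\le\operatorname{dist}(z',\Sigma)+K\delta\qquad(z'\in Z).\tag{16}$$

Obtain $\theta_\delta$ from $\theta+\big[\delta^{5/2}-\delta|v-y_0|^2\big]$ by adding $\delta$ to every outer constraint. Put $\bar z=z^*(\theta_\delta)$ and $\bar d(v)=\operatorname{dist}(v,R(\theta_\delta))$. By Theorem 1(i), $\bar z$ and $y_j(\theta_\delta)$ lie within $K\delta$ of $z^*$ and $y_j$. By (3), (5) and (16),

$$\|(\varphi^\pm-\theta)(\bar x,v)\|\le K\big(\bar d(v)^3+\delta^3\big)\qquad(v\in Y).\tag{17}$$

Since $\bar z\in M(\theta_\delta)$, it follows that $g^+(\bar z)\le-\delta^{5/2}+K\delta^3<0$.

Let $v\in S^+(\bar z)$. We first locate $v$ roughly. By (3), (16) and (10),

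$$\Psi_\varphi(\bar z,v)\le2Lu(\bar x,v)^r+2Lu(\bar z)^r\le2Lu(x,v)^r+K\delta\le\tfrac14\Psi_\varphi(z,v)+K\delta.$$

Both $z$ and $\bar z$ lie within $K\delta$ of $z^*$. So $\Psi_\varphi(z^*,v)\le K\delta$, and (6) gives $\bar d(v)\le K\delta^{1/2}$.

Next, (17) and $v\in S^+(\bar z)$ give $\Psi_\theta(\bar z,v)\le K(\bar d(v)^3+\delta^3)$. For small $\delta$ we have $\delta|\bar y-y_0|^2\le\delta^{5/2}$. Theorem 1(ii), applied to $\theta_\delta$ with $\eta=0$, therefore gives

$$c_0\bar d(v)^2\le\Psi_{\theta_\delta}(\bar z,v)\le\Psi_\theta(\bar z,v)+\delta^{5/2}-\delta|v-y_0|^2.$$

By the rough bound, the cubic terms can be absorbed, and we obtain

$$\tfrac{c_0}2\bar d(v)^2+\delta|v-y_0|^2\le2\delta^{5/2}.$$

The second term shows that the point of $R(\theta_\delta)$ nearest to $v$ is $\bar y$. The first then gives $|v-\bar y|\le K\delta^{5/4}$. By (17),

$$G^+(\bar x,v)\le-\delta+K\delta^{5/4}<0,\qquad f^+(\bar z)-f^-(\bar x,v)\le K\delta,\qquad F^+(\bar x,v)\le V(\theta)+K\delta.$$

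Moreover, $F^{\rm LB}\ge F(z)-2Lh^r\ge V(\theta)-K\delta$ by (8). For small $\gamma$, all conditions in (UB) hold, so the algorithm would have stopped at Step 2. □

We can now prove the main result.

**Theorem 4** *There is an open and dense set $\mathcal U\subset C^3$, containing Lebesgue-almost every polynomial problem of degree at most $N$ for each $N\ge4n+3$, with the following property. Let $\varphi\in\mathcal U$ satisfy Assumption 1. Then, as $\varepsilon\to0$:*

*(i) if $r\in\{3,4\}$, the bisection version of Algorithm 1 stops with $O(\log(1/\varepsilon))$ nodes, each evaluated once;*

*(ii) if $r=4$, the point version stops after $O(\log\log(1/\varepsilon))$ evaluations.*

*The algorithm returns an ε-certificate if (1) is feasible, and reports infeasibility otherwise. The implied constants depend on $\varphi$ and $L$.*

*Proof* We construct an open $C^3$-neighborhood of each $\theta_0\in\mathcal O$, for each $N\ge4n+3$, and let $\mathcal U$ be their union. It is dense because polynomials are dense in $C^3$. The output is correct by Lemma 1.

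For any fixed $h_1>0$, the number of iterations with $h>h_1$ is bounded independently of ε. Indeed, in the bisection version each such iteration splits a cube of diameter greater than $h_1$. In the point version, the points added in these iterations are more than $h_1$ apart.

Suppose first that $M(\theta_0)=\emptyset$. By compactness, the violation

$$\max\Big\{G(z),\ g(z),\ -\min_{v\in Y}\Psi_\varphi(z,v)\Big\}$$

has a positive lower bound over all $z\in Z$ and all $\varphi$ near $\theta_0$. At Step 3 it is at most $4Lh^r$, by (8) and (9). So $h$ is bounded away from zero and the number of iterations is bounded.

Otherwise, use the neighborhood $\mathcal W_\kappa$ of Theorem 2.

(i) If a cube of diameter $\sigma$ is split, then $h\le\sigma$, because its center belongs to $A$. By Theorem 2, the cube lies within $K\sigma$ of $\Sigma$. Since $\Sigma$ has at most $n+1$ points, the number of such dyadic cubes of each size is bounded. By Theorem 3, $\sigma>(\gamma\varepsilon)^r$, so only $O(\log(1/\varepsilon))$ sizes occur.

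(ii) Assign each iteration to a point of $\Sigma$ nearest to $\hat z$. Consider two iterations assigned to the same point, with data $(\hat z,h)$ and, later, $(\hat z',h')$, where $h,h'\le h_1$. Since $\hat z$ has been evaluated, Theorem 2 gives

$$h'\le|\hat z'-\hat z|\le Kh^{3/2}+K(h')^{3/2}.$$

For small $h_1$ this implies $h'\le h^{5/4}$. By Theorem 3, each point of $\Sigma$ is therefore assigned $O(\log\log(1/\varepsilon))$ iterations. □

## 4 Proof of the sensitivity theorem

This section proves Theorem 1. We use the following facts from semialgebraic geometry [4]:

- Sets and maps defined by first-order formulas in semialgebraic data are semialgebraic.
- The boundary of a semialgebraic subset of $\Theta$ has dimension less than $\dim\Theta$.
- A semialgebraic map on an open subset of $\Theta$ is $C^\infty$ outside a closed semialgebraic set of dimension less than $\dim\Theta$.

We obtain $\mathcal O$ by *discarding* finitely many closed semialgebraic sets of lower dimension. Such sets have measure zero.

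First discard the boundary of $\{V<\infty\}$, and let $\mathcal O_+$ denote what remains of $\{V<\infty\}$ at each stage. We may assume that $V$ is smooth on $\mathcal O_+$.

For $\xi\in\mathbb R^{n+m}$, let $\theta+\xi$ be the problem with $\xi\cdot z$ added to the outer objective. This changes neither $M$ nor $\Psi$. If $z$ is a minimizer for $\theta$, then $\theta_F(z)+\xi\cdot z-V(\theta+\xi)$ is nonnegative and vanishes at $\xi=0$. So the minimizer is unique and smooth:

$$z^*(\theta)=\nabla_\xi V(\theta+\xi)\big|_{\xi=0}.\tag{18}$$

Write $\psi_\theta=\Psi_\theta(z^*(\theta),\cdot)$. This function is nonnegative on $Y$ and vanishes at $y_0(\theta)$. Let $\Lambda_\theta(p)$ be the derivative of $V$ at $\theta$ in the direction $[p]$.

**Lemma 4** *For $\theta\in\mathcal O_+$, the zero set $R(\theta)$ of $\psi_\theta$ has at most $n+1$ points.*

*Proof* Let $s^*(\theta)=\theta_f(z^*(\theta))$. Suppose that the derivative of $(x^*,s^*)$ in the direction $[p]$ vanishes. This imposes at most $n+1$ linear conditions on $p$. For $v\in R(\theta)$ we then have

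$$0\le\psi_{\theta+\tau[p]}(v)=\tau p(v)+O(\tau^2)$$

for both signs of $\tau$, so $p(v)=0$. Vanishing at $n+2$ distinct points imposes $n+2$ independent conditions on polynomials of degree at most $n+1$. Hence $R(\theta)$ cannot contain $n+2$ points. □

Order the points of $R(\theta)\setminus\{y_0(\theta)\}$ lexicographically. After further discarding, their number $k$ is locally constant, the maps $y_j$ are smooth, and the symmetric matrix

$$H(\theta)=\nabla^2_\xi V(\theta+\xi)\big|_{\xi=0}=D_\xi z^*(\theta+\xi)\big|_{\xi=0}$$

has locally constant rank. This proves Theorem 1(i).

The next lemma turns a vanishing derivative of $V$ into a growth estimate for $\psi_\theta$.

**Lemma 5** *Let $p_\theta(v)$ have degree at most $N$, with coefficients that are polynomial functions of $y_0(\theta),\dots,y_k(\theta)$. Suppose that $p_\theta(y_0(\theta))=0$ and $\Lambda_\theta(p_\theta)=0$ on an open subset of $\mathcal O_+$. Then through each point $\theta$ of this subset there is a smooth curve $\theta(\tau)$, with $\theta(0)=\theta$, along which $z^*$ is constant and*

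$$\psi_\theta(v)+\int_0^\tau p_{\theta(\sigma)}(v)\,d\sigma\ge0\qquad(v\in Y)\tag{19}$$

*for all small $\tau$ of either sign.*

*Proof* Let $\nu\in\ker H(\theta)$. By the constant rank theorem, there is a curve $\xi(\tau)$ with $\xi(0)=0$ and $\xi'(0)=\nu$ along which $z^*(\theta+\xi(\tau))$ is constant. Along this curve the inner data do not change, so the points $y_j$ and the polynomial $p_\theta$ are constant.

Differentiating $\Lambda_{\theta+\xi(\tau)}(p_\theta)=0$ and using (18) gives $\nu\cdot Dz^*(\theta)[p_\theta]=0$. Thus $Dz^*(\theta)[p_\theta]$ lies in $(\ker H)^\perp$, which is the range of $H$.

The pseudoinverse $H^\dagger$ is smooth because the rank is constant. Add to $[p_\theta]$ the linear term in the outer objective with coefficient vector $-H(\theta)^\dagger Dz^*(\theta)[p_\theta]$. This defines a smooth vector field on which $Dz^*$ vanishes. Along its integral curve, $z^*$ is constant. By (4), the left side of (19) equals $\psi_{\theta(\tau)}(v)$, which is nonnegative. □

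**Lemma 6** *For every $\theta\in\mathcal O_+$ we have $\Lambda_\theta(q_\theta)=0$, and $\psi_\theta\ge c\operatorname{dist}(\cdot,R(\theta))^2$ on $Y$ for some $c>0$.*

*Proof* We omit the subscript $\theta$ where possible. Constants in this proof may depend on $\theta$.

*Part 1: a variational inequality.* Let $p$ be a polynomial such that $\min_Y(\psi+p)=0$, with the minimum attained at $\bar y$. Obtain $\tilde\theta$ from $\theta+[p]$ by adding the constant vector $\theta_G(z^*)-\theta_G(x^*,\bar y)$ to the outer constraints.

At $\tilde z=(x^*,\bar y)$ we have $\tilde\theta_G\le0$, $\tilde\theta_g\le0$ and $\tilde\theta_f(\tilde z)\le\theta_f(z^*)$. The last inequality gives $\Psi_{\tilde\theta}(\tilde z,\cdot)\ge\psi+p\ge0$. So $\tilde z\in M(\tilde\theta)$ and $V(\tilde\theta)\le\theta_F(x^*,\bar y)$.

Expanding both sides to first order gives a vector $b$ and a constant $C_2$, depending only on $\theta$, such that

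$$\Lambda(p)\le b\cdot(\bar y-y_0)+C_2\big(|\bar y-y_0|^2+|p|^2\big)\tag{20}$$

whenever $|\bar y-y_0|$ and the coefficient norm $|p|$ are small.

*Part 2: cubic growth.* For a coordinate $i$, let

$$p_\theta(v)=(v_i-y_{0,i})^3\prod_{j=1}^k|v-y_j|^2.$$

Fix $\delta>0$. The two polynomials $\delta|v-y_0|^2\pm p_\theta$ are nonnegative on a neighborhood of $R$. Outside that neighborhood, $\psi$ is bounded away from zero. For small $\tau>0$, the functions $\psi+\tau(\delta|v-y_0|^2\pm p_\theta)$ therefore have minimum zero at $y_0$.

Apply (20), divide by $\tau$, and let first $\tau$ and then $\delta$ tend to zero. This gives $\Lambda_\theta(p_\theta)=0$ throughout $\mathcal O_+$. Now use (19) with one positive and one negative value of $\tau$. Along the curve $y_0$ is fixed, and the product over $j\ge1$ is bounded away from zero near $y_0$. Doing this for every $i$ yields

$$\psi(v)\ge c_3|v-y_0|^3\quad\text{for }v\in Y\text{ near }y_0,\tag{21}$$

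with $c_3>0$.

*Part 3: the derivative in the direction $[q]$.* Since $q\ge0$ and $q(y_0)=0$, inequality (20) with $p=\tau q$ gives $\Lambda(q)\le0$.

For the reverse inequality, choose $B>0$ such that $b\cdot(y_j-y_0)+B|y_j-y_0|^2>0$ for all $j\ge1$. Fix $\delta>0$ and put

$$\tilde p(v)=-q(v)+\delta\big(b\cdot(v-y_0)+B|v-y_0|^2\big).$$

For $\tau>0$, let $v_\tau$ minimize $\psi+\tau\tilde p$ on $Y$, with minimum value $\mu_\tau$. Then $\tau\tilde p(v_\tau)\le\mu_\tau\le0$, and $\psi(v_\tau)\to0$ as $\tau\to0$. Since $\tilde p(y_j)>0$ for $j\ge1$, we have $v_\tau\to y_0$. It follows that $\mu_\tau=o(\tau)$.

Put $\rho=|v_\tau-y_0|$ and $E_\tau=b\cdot(v_\tau-y_0)+C_2\rho^2$. From $\mu_\tau\le0$, (21) and $q(v_\tau)=O(\rho^2)$ we obtain, for a constant $C_3$,

$$\tau\delta E_\tau\le C_3\tau\rho^2-c_3\rho^3\le\max_{s\ge0}\,(C_3\tau s^2-c_3s^3)=O(\tau^3).$$

Thus (20), applied to $p=\tau\tilde p-\mu_\tau$ and $\bar y=v_\tau$, gives $\tau\Lambda(\tilde p)\le o(\tau)$. Hence $\Lambda(\tilde p)\le0$. Letting $\delta\to0$ gives $\Lambda(q)\ge0$.

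*Part 4: quadratic growth.* Lemma 5 now applies to $q_\theta$. For a small $\tau<0$ it gives

$$\psi(v)\ge\int_\tau^0q_{\theta(\sigma)}(v)\,d\sigma\qquad(v\in Y).$$

The integrand is nonnegative and $\psi$ vanishes on $R$. So $R\subset R(\theta(\sigma))$ for all $\sigma\in[\tau,0]$. These sets have the same number of points, whence $q_{\theta(\sigma)}=q$. Therefore $\psi\ge|\tau|q\ge c\operatorname{dist}(\cdot,R)^2$. □

*Proof of Theorem 1* Parts (i) and (iii) have been proved. The largest admissible constant $c\le1$ in Lemma 6 is a positive semialgebraic function of $\theta$. After a last discarding it is continuous. Fix $\theta_0\in\mathcal O_+$ and a closed ball $\mathcal N_1\subset\mathcal O_+$ around it. On this ball the constant is at least some $c_1>0$.

Let $\pi$ delete the linear coefficients of the outer objective. The map $\Phi(\theta)=(\pi\theta,z^*(\theta))$ has constant rank near $\theta_0$, because $H$ does. In suitable local charts it is therefore a linear projection. So for all $\theta_1,\theta_2$ in a smaller neighborhood $\mathcal N_2$ of $\theta_0$, there is $\theta_3\in\mathcal N_1$ with

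$$\Phi(\theta_3)=\Phi(\theta_2),\qquad|\theta_3-\theta_1|\lesssim|\Phi(\theta_2)-\Phi(\theta_1)|.\tag{22}$$

Choose $\mathcal N$ and $s>0$ such that $\theta+\xi\in\mathcal N_2$ whenever $\theta\in\mathcal N$ and $|\xi|\le s$.

Let $\theta,z,\eta$ be as in (ii). The case $\eta=0$ follows from uniqueness and Lemma 6. The case $\eta>1$ follows from boundedness. For $0<\eta\le1$, consider

$$\zeta(\xi)=\theta_F(z)+\xi\cdot z-V(\theta+\xi),\qquad|\xi|\le s.$$

We have $\zeta\ge0$, $\zeta(0)\le\eta$ and $\nabla\zeta(\xi)=z-z^*(\theta+\xi)$. The gradient and Hessian of $\zeta$ are uniformly bounded. Evaluating $\zeta$ at a small fixed multiple of $-\nabla\zeta(0)$ gives $|z-z^*(\theta)|^2\lesssim\eta$, which is the first claim.

The function $\zeta(\xi)+2\eta|\xi|^2/s^2$ is larger on the sphere $|\xi|=s$ than at $0$. It therefore has an interior minimizer $\xi_1$, and there

$$|z-z^*(\theta+\xi_1)|\le4\eta/s.$$

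Apply (22) with $\theta_1=\theta$ and $\theta_2=\theta+\xi_1$. The resulting $\theta_3$ has the same inner data as $\theta$, and it satisfies $|z-z^*(\theta_3)|\lesssim\eta$ and $|\theta_3-\theta|\lesssim\eta^{1/2}$. Consequently,

$$\Psi_\theta(z,v)\ge\psi_{\theta_3}(v)-C\eta\ge c_1\operatorname{dist}(v,R(\theta_3))^2-C\eta\ge\tfrac{c_1}2\operatorname{dist}(v,R(\theta))^2-C\eta.$$

This proves (ii) with $c_0=c_1/2$. □

## 5 Lower bounds and examples

A *method of order $r$* is a deterministic procedure that receives $L$ and ε and accesses $\varphi$ only through evaluations of order $r$. Its output must be valid for every problem that satisfies Assumption 1 and on which it stops. It may choose points adaptively and perform arbitrary computations between evaluations.

The lower bounds already hold for very regular problems.

**Assumption 2** We have $\varphi\in C^3$, and:

- $G<0$, $g<0$ and $\nabla^2_{yy}f\succ0$ on $Z$;
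- the inner minimizer $y(x)$ is interior to $Y$ for every $x\in X$;
- $F(x,y(x))$ has a global minimizer $x^*$ interior to $X$, and $\nabla_yF(x^*,y(x^*))\ne0$.

*Example 1* Let $(x^\circ,y^\circ)$ be the center of $Z$. Take $F=|x-x^\circ|^2+y_1$ and $f=|y-y^\circ|^2$, and let all constraint functions equal $-1$. Assumption 2 holds throughout a $C^3$-neighborhood of this problem.

**Theorem 5** *Let $\varphi$ satisfy Assumption 2.*

*(i) Let $L>\max_Z\|D^2\varphi\|$. Every method of order two needs $\Omega(\varepsilon^{-n/2})$ evaluations to return an ε-certificate, or any interval of length ε containing $F^*$. It needs $\Omega(\varepsilon^{-n/4})$ evaluations to return merely an ε-optimal point.*

*(ii) Let $L$ be sufficiently large in terms of $\varphi$. Every method of order three needs $\Omega(\log(1/\varepsilon))$ evaluations for each of these tasks.*

*Proof* Put $b=\nabla_yF(x^*,y(x^*))$. Fix a $C^\infty$ function $\chi(x,y)$, supported in the open unit ball, that equals $b\cdot y$ on the ball of radius $1/2$. Choose $\lambda>0$ with

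$$\lambda\max\|D^r\chi\|\le L-\max_Z\|D^r\varphi\|.$$

If $r=2$, also take $\lambda$ small. For $x$ near $x^*$ and small $s>0$, put $z_x=(x,y(x))$, and obtain $\varphi'$ from $\varphi$ by replacing $f$ with

$$f'(z')=f(z')+\lambda s^r\chi\big((z'-z_x)/s\big).$$

Then $\varphi'$ satisfies Assumption 1. Since $\lambda s^{r-2}$ is small, $f'(x,\cdot)$ is strongly convex.

Put $\mu=\lambda s^{r-1}$. The minimizer of $f(x,v)+\mu\,b\cdot v$ is

$$y'=y(x)-\mu\,\nabla_{yy}^2f(z_x)^{-1}b+O(\mu^2).$$

It lies at distance less than $s/2$ from $y(x)$. Hence it is stationary for $f'(x,\cdot)$, and so it minimizes that function.

Since $x^*$ is an interior minimizer of a $C^2$ function, $F(z_x)\le F^*+C|x-x^*|^2$. The optimal value of $\varphi'$ therefore satisfies

$$F^*(\varphi')\le F(x,y')\le F^*+C|x-x^*|^2-c\lambda s^{r-1},\tag{23}$$

where $c,C>0$ depend only on $\varphi$.

Suppose that the ball of radius $s$ around $z_x$ contains no evaluated point. Then the method gives the same output for $\varphi'$ as for $\varphi$, and that output is valid for both. If the output is a certificate or an interval, then $F^*(\varphi')\ge F^*-\varepsilon$. If it is an ε-optimal point $\bar z$, strong convexity gives $|\bar y-y(\bar x)|=O(\varepsilon^{1/2})$, so

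$$F^*(\varphi')\ge F(\bar z)-\varepsilon\ge F^*-C\varepsilon^{1/2}.$$

Let $\tilde\varepsilon$ denote $\varepsilon$ in the first case and $C\varepsilon^{1/2}$ in the second. By (23), for small ε and all $x$ near $x^*$, there is an evaluated point within distance

$$s(x)=\left(\frac{2(\tilde\varepsilon+C|x-x^*|^2)}{c\lambda}\right)^{1/(r-1)}$$

of $z_x$.

(i) For $r=2$ and $|x-x^*|\le\tilde\varepsilon^{1/2}$, the radii are $O(\tilde\varepsilon)$. Hence $\Omega(\tilde\varepsilon^{-n/2})$ of these balls are pairwise disjoint.

(ii) For $r=3$, take one point $x$ at each distance $2^{-j}$ from $x^*$, with $2^{-j}$ between $\tilde\varepsilon^{1/2}$ and a small constant. If $L$ is large, we can fix $\lambda$ so large that $s(x)\le2^{-j}/4$. This gives $\Omega(\log(1/\varepsilon))$ disjoint balls. □

*Remark 1* A second-order relaxation of the inner KKT conditions encloses $\nabla_yf$ to second order. This is third-order information about $f$, so Theorem 5(i) does not apply to methods that use it.

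Branch-and-Sandwich meets a different obstacle. On a box $B$, its lower bound [13,14] has the following form when $G$ and $g$ are absent:

$$\min\{F(x,y):(x,y)\in B,\ f(x,y)\le\bar f_B,\ y\text{ is an inner KKT point at }x\}.\tag{24}$$

Here $\bar f_B$ is a *constant* upper bound on $w$ over the $x$-range of $B$.

*Example 2* Let $n\ge2$, $m=1$ and $\sigma(x)=x_1+\dots+x_n$. With no constraints other than the boxes, take

$$F=\sigma(x)+|x|^2-2ny,\qquad f=\sigma(x)+y\Big(\frac n4-\frac{\sigma(x)}2\Big)+ny(1-y).$$

The response $y=1$ is optimal exactly when $\sigma(x)\ge n/2$. The unique solution is $x^*=(\frac12,\dots,\frac12)$, $y^*=1$.

**Theorem 6** *The following holds for every problem in a $C^3$-neighborhood of Example 2. Suppose that a family of axis-parallel boxes in $Z$ covers the feasible set of (1). Suppose also that the bound (24) on each box is at least $F(\bar z)-\varepsilon$, for some ε-feasible point $\bar z$. Then the family has $\Omega(\varepsilon^{-(n-1)/2})$ members.*

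*Proof* The following properties of the example persist under small perturbations:

- The function $f$ is strongly concave in $y$, and $\partial_yf(x,1)<0$. In particular, $y=1$ is an inner KKT point for every $x$.
- All partial derivatives of $F(\cdot,1)$, $f(\cdot,1)$ and $f(\cdot,0)-f(\cdot,1)$ are positive on $X$.
- An optimal solution is $(x^*,1)$, where $x^*$ is interior to $X$ and lies on the smooth hypersurface $\Gamma=\{x:f(x,0)=f(x,1)\}$.

By strong concavity, an ε-feasible point has $\bar y$ within $O(\varepsilon)$ of an endpoint of $Y$. That endpoint is either optimal at $\bar x$ or becomes optimal after moving $\bar x$ by $O(\varepsilon)$ to $\Gamma$. Hence $F(\bar z)\ge F^*-O(\varepsilon)$.

Let $x\in\Gamma$ with $|x-x^*|\le\varepsilon^{1/2}$. Then $(x,1)$ is feasible. Since $x^*$ minimizes $F(\cdot,1)$ on $\Gamma$, we have $F(x,1)\le F^*+O(\varepsilon)$.

Take a box $B$ of the family that contains $(x,1)$, and let $x^{\rm L}$ be the lower corner of its $x$-range. Then

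$$f(x^{\rm L},1)\le f(x,1)=w(x)\le\bar f_B,$$

so $(x^{\rm L},1)$ is feasible in (24). It follows that $F(x,1)-F(x^{\rm L},1)=O(\varepsilon)$, and hence $|x-x^{\rm L}|=O(\varepsilon)$.

Each box therefore covers a part of diameter $O(\varepsilon)$ of an $(n-1)$-dimensional piece of $\Gamma$ with radius $\varepsilon^{1/2}$. Comparing volumes proves the claim. □

Since $\mathcal U$ is open and dense, Theorems 5 and 6 each apply on a nonempty open subset of $\mathcal U$. On those same problems, Algorithm 1 with $r=3$ needs only $O(\log(1/\varepsilon))$ nodes.

## 6 Conclusions

For generic smooth bilevel programs with inequality constraints, one tree on $X\times Y$ with logarithmically many nodes brackets the exact optimal value. Refinement concentrates around at most $n+1$ points, whatever the number of inner variables and constraints. Third-order enclosures suffice for this, while second-order enclosures fail on an open set of problems. Fourth-order enclosures allow a doubly logarithmic number of evaluations.

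We make no termination claim outside $\mathcal U$, and the constants are not uniform over $\mathcal U$. Two questions remain open. One is whether (LB) can be replaced by inexpensive convex relaxations without losing the rate. The other is what order is needed in the presence of inner equality constraints.
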